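# Global splitting of Lyapunov functions along quotients: a sharp bound on the fibre dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chingozha, Nyandoro and van Wyk proposed building a Lyapunov function for a control system by adding, to a Lyapunov function of a quotient, a function that is parallel for a flat connection. We determine how far this form extends globally for smooth, globally asymptotically stable closed loops on $\mathbb R^n\times\mathbb R^k$ that project to the quotient $\mathbb R^n$. If $k\le2$, or if the closed loop is complete in both time directions, a global Lyapunov function of this form always exists. For every $k\ge3$ we construct a polynomial closed loop, with a linear planar quotient, that has none for any connection, flat or curved. The obstruction is topological: every sufficiently large bounded forward invariant set has a fibre that is not simply connected. We also show that the form exists exactly when a fibre preserving change of coordinates makes the driven subsystem input-to-state stable.

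## 1. Introduction

A common way to stabilize a large non-linear system is to stabilize a smaller one first and then account for the states that were left out. The resulting Lyapunov function is often a sum, with one term for each level, once the remaining states are measured in suitable coordinates. This paper asks whether such coordinates always exist on the whole state space.

The quotients of Tabuada and Pappas [17] give a general description of the smaller system. For a quotient map $\phi:M\to N$, Chingozha, Nyandoro and van Wyk [5] look for a Lyapunov function
$$V^*=\phi^*\tilde V+V,\tag{1.1}$$
where $\tilde V$ is a Lyapunov function of the quotient and $V$ is constant along the horizontal curves of a flat connection. They work near the equilibrium and also prescribe the closed loop. We keep the form (1.1) and ask for it globally. The feedback may be any smooth global stabilizer that projects to the quotient, so the closed loop is a cascade.

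Several sufficient conditions for cascades are known. Sontag and Teel [15] obtain a sum when the driven subsystem is input-to-state stable (ISS). Under growth conditions, Janković, Sepulchre and Kokotović [9] and Mazenc and Praly [14] construct Lyapunov functions using a cross term or a change of coordinates. If coordinates may mix the two levels, nothing can go wrong: by Grüne, Sontag and Wirth [7] and Kvalheim and Sontag [11], a homeomorphism turns any Lyapunov function into a sum of squares. Those homeomorphisms need not preserve $\phi$.

The negative results that we know of fix the coordinates or restrict the class of functions. Dirr, Ito, Rantzer and Rüffer [6] give monotone systems without separable Lyapunov functions in the given coordinates. Ahmadi, Krstic and Parrilo [1] give a polynomial cascade with no polynomial Lyapunov function, although it has one of the form (1.1). Recent examples exclude analytic [12] and Morse [10] Lyapunov functions.

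We show that (1.1) always exists globally when the fibres have dimension at most two, and that it can fail in every higher dimension. To our knowledge both statements are new. The failure survives every fibre preserving homeomorphism and does not depend on the regularity of the Lyapunov function. Its mechanism is an iterated finger move, an idea borrowed from Casson [4]. A related static phenomenon, that a set in $\mathbb R^3$ cannot always be homologically simplified between two given bounds, is studied in [3].

Section 2 fixes notation and recalls the results we use. Section 3 states the problem, Section 4 states the theorems, and Section 5 proves them. Section 6 lists what remains open.

## 2. Maths preliminaries

### 2.1 Differential geometry

Objects are $C^\infty$ unless stated otherwise. Let $N=\mathbb R^n$, $M=\mathbb R^n\times\mathbb R^k$ and $\phi(y,z)=y$. The *fibre* of $\Omega\subset M$ over $y$ is $\Omega_y=\{z:(y,z)\in\Omega\}$. We write $B_r$ for the closed ball of radius $r$ about $0$ in $\mathbb R^k$.

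A *connection* is a distribution spanned by vector fields $\partial_{y^q}+\Gamma_q(y,z)\cdot\partial_z$, $q=1,\dots,n$. It is *flat* if it is involutive. A function is *parallel* if its differential annihilates the distribution.

A *fibred diffeomorphism* is a diffeomorphism $(y,z)\mapsto(y,Z(y,z))$ of $M$ that fixes the origin. The level sets of $Z$ are the leaves of a flat connection, for which every function of $Z$ is parallel.

**Definition 2.1.** Let $Y\subset N$ be a compact smooth domain. A *tube* over $Y$ is a compact set $D\subset Y\times\mathbb R^k$ that, near each of its boundary points, is given by an inequality $f\le0$ with $\partial_zf\ne0$. Interior and boundary are taken relative to $Y\times\mathbb R^k$. The tube is *trapping* for a vector field $X$ if $Xf<0$ at these boundary points.

### 2.2 Control theory

Consider a control system on $M$ with a quotient on $N$. A feedback is *projectable* if the closed loop has the form
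$$X:\qquad \dot y=g(y),\qquad \dot z=h(y,z).\tag{2.1}$$
We call (2.1) a *stable cascade* if the origin is globally asymptotically stable. The quotient $\dot y=g(y)$ and the fibre system $\dot z=h(0,z)$ are then globally asymptotically stable as well. For $t\ge0$, the flow $\Phi_t$ maps each fibre $\mathbb R^k$ into another by an open embedding. We call $X$ *complete* if its solutions exist for all $t\in\mathbb R$.

A *Lyapunov function* is smooth, proper and positive definite, with negative derivative along the system away from the origin. We use the following facts.

- **(F1)** Every globally asymptotically stable system has a Lyapunov function [19]. The non-empty sublevel sets of a Lyapunov function are contractible [18].
- **(F2)** The system $\dot z=h(y,z)$, with $y$ regarded as an input, is ISS if and only if there are a smooth, proper, positive definite $V(z)$ and $\gamma\in\mathcal K_\infty$ such that $\nabla V\cdot h<0$ whenever $z\neq0$ and $|z|\ge\gamma(|y|)$ [16].
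- **(F3)** If the $z$-subsystem of a stable cascade is ISS, the cascade has a Lyapunov function $\tilde V(y)+V(z)$, where $\tilde V$ is a Lyapunov function of the quotient [15].

## 3. Problem statement

**Definition 3.1.** A Lyapunov function $V^*$ of (2.1) is *split* if $V^*=\phi^*\tilde V+V$, where $\tilde V(0)=0$ and $V$ is parallel for some connection.

**Problem 3.2.** For which $k$ does every stable cascade have a split Lyapunov function? Does it matter whether the connection is flat?

*Remark 3.3.* The method of [5] also requires the closed loop to equal the horizontal lift of $g$ minus the Euclidean gradient of $V^*$. We drop this requirement, and we do not use the integrability theorem of [5], whose hypotheses are not sufficient as stated.

To see this, take $\dot y=u$, $\dot z=y-z$, with quotient feedback $-y$ and $\Gamma=0$. The data are analytic and the connection is flat. The other two hypotheses of that theorem are antisymmetric in indices that take only one value, so they hold. The equations to be solved are $V_y=0$ and $V_z=z-y$, which are inconsistent. Nevertheless, $y^2+z^2$ is a split Lyapunov function for $u=-y$.

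**Proposition 3.4.** *Let $V^*$ be split. Then every non-empty fibre of every sublevel set of $V^*$ is contractible, and $\partial_zV^*\neq0$ wherever $V\ne0$.*

*Proof.* Along a horizontal lift of a segment in $N$, the function $V$ is constant and $\tilde V$ is bounded. Since $V^*$ is proper, the lift exists over the whole segment. Parallel transport therefore gives a diffeomorphism from the fibre over $0$ to the fibre over $y$ that preserves $V$. The function $V(0,\cdot)=V^*(0,\cdot)$ is a Lyapunov function of the fibre system. Its only critical point is $0$, and (F1) applies to its sublevel sets. ∎

## 4. Main result

**Theorem 4.1.** *Let $k\ge3$. In each of the following settings there is a map $h$ with $h(0,z)=-(1+|z|^2)z$ for which (2.1) is a stable cascade.*

1. *The base is $N=\mathbb C\cong\mathbb R^2$, the quotient is $\dot y=(-1+i)y$, and $h$ is a real polynomial map.*
2. *The base is $N=\mathbb R$, the map $h$ is smooth, and $g$ is any smooth globally stabilizing feedback for the integrator $\dot y=u$. One $h$ serves for all such $g$.*

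*For each of these cascades there is a compact set $K\subset M$ with the following property. Every bounded forward invariant set containing $K$ has a fibre containing a loop that is not contractible in that fibre.*

*In particular, none of these cascades has a split Lyapunov function.*

The last assertion follows from Proposition 3.4, applied to a sublevel set containing $K$. The property of $K$ is preserved by fibre preserving homeomorphisms. It applies to the high sublevel sets of every continuous proper function that does not increase along solutions.

The next theorem shows that flatness is no restriction, and identifies the property that the examples lack.

**Theorem 4.2.** *For a stable cascade the following are equivalent.*

- (a) *There is a split Lyapunov function.*
- (b) *Every compact subset of $M$ lies in a trapping tube.*
- (c) *After a fibred diffeomorphism, the $z$-subsystem is ISS with respect to $y$.*
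- (d) *There is a Lyapunov function $\tilde V(y)+V(Z(y,z))$, where $(y,Z)$ is a fibred diffeomorphism and $\tilde V$ is a Lyapunov function of the quotient. In particular, it is split for a flat connection.*

The dimension in Theorem 4.1 cannot be lowered.

**Theorem 4.3.** *Conditions (a)–(d) hold for every stable cascade with $k\le2$, and for every complete stable cascade. In both cases $n$ is arbitrary.*

*Remark 4.4.* Theorem 4.1 is a global statement about projectable feedback. In both examples $|y|^2+|z|^2$ decreases along solutions near the origin. In the second it is even a global control Lyapunov function for $\dot y=u$, $\dot z=h(y,z)$, but a feedback that makes it decrease everywhere must depend on $z$.

## 5. Proof

Sections 5.1–5.3 prove Theorem 4.1. The idea is to make the flow create, over and over, a loop around a distant axis. If an invariant set has simply connected fibres, it must fill the loop with a disc, and the disc meets the axis. The flow then pulls the intersection point out into a finger, which closes up into the next loop, around a more distant axis.

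Sections 5.4 and 5.5 prove Theorems 4.2 and 4.3.

### 5.1 Setting up the example

Write points of $\mathbb R^k$ as $\zeta=(x,s)\in\mathbb C\times\mathbb R^{k-2}$, and let $e_1$ be the first basis vector of $\mathbb R^{k-2}$. Define
$$L=\{x=10\},\qquad T=\{(|x-10|-10)^2+|s|^2\le9\},$$
$$P=\{|x-10|^2+|s|^2/1600\le1\},\qquad E=B_{50}.$$
Thus $T$ is a solid torus around the axis $L$, and $P$ is an ellipsoid along $L$. We have
$$B_3\subset T\subset B_{23},\qquad L\cap B_{30}\subset P\subset B_{42},\qquad |x-10|\ge7\ \text{ on }T.$$
In particular $T$ and $P$ are disjoint. The *winding number* of a loop that avoids $L$ is the winding number of $10-x$ about $0$.

**Lemma 5.1.** *There is a smooth family of diffeomorphisms $\Psi_\theta$ of $\mathbb R^k$, $0\le\theta\le1$, with $\Psi_0=\mathrm{id}$ and $\Psi_\theta(0)=0$, such that:*

1. *$\Psi_\theta(E)\subset\operatorname{int}B_{100}$ for all $\theta$;*
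2. *$\Psi_1(E)\subset\operatorname{int}T$ and $\Psi_1(T\cup P)\subset\operatorname{int}B_2$;*
3. *every path in $\Psi_1(E)$ from $0$ to $\Psi_1(P)$, closed by the straight segment back to $0$, has winding number one.*

*Proof.* Choose a smooth $\chi:\mathbb C\to[0,1]$ equal to $1$ for $|x-10|\le1$ and to $0$ for $|x-10|\ge7$. Put $\varepsilon=10^{-4}$ and $\lambda=1-\theta+\theta\varepsilon$. Let $\Psi_\theta=R_\theta\circ S_\theta$, where
$$S_\theta(x,s)=\big(\lambda x,\ \lambda s+\theta\chi(x)e_1\big),\qquad R_\theta(x,s)=\big(10+e^{2\pi i\theta s_1}(x-10),\ s\big).$$
Both maps are diffeomorphisms that fix $0$, and $R_\theta$ preserves $|x-10|$ and $s$. On $\Psi_\theta(E)$ we have $|x|\le70$ and $|s|\le51$, which gives (1).

On $S_1(E)$ we have $|x|\le0.005$ and $|s|\le1.005$, so $\Psi_1(E)\subset\operatorname{int}T$. On $S_1(T\cup P)$ the coordinate $s_1$ is within $0.005$ of $0$ or $1$. Hence on $\Psi_1(T\cup P)$ we have $|x|\le0.005(1+20\pi)<0.33$. This proves (2).

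A continuous argument of $10-x$ on $\Psi_1(E)$ is given, at the point $\Psi_1(x,s)$, by
$$\operatorname{Arg}(10-\varepsilon x)+2\pi\big(\varepsilon s_1+\chi(x)\big).$$
It vanishes at $0$ and is within $0.04$ of $2\pi$ on $\Psi_1(P)$. The closing segment lies in $B_2$ and changes the argument by less than $\pi/2$. This proves (3). ∎

Fix $\varrho\in(0,1)$ with $B_\varrho\subset\operatorname{int}\Psi_\theta(T)$ for all $\theta\in[0,1]$. To each *phase* $\theta\in\mathbb R/5\mathbb Z$ we assign the domains in the following table. At an integer phase both adjacent rows apply.

| Phase | Domains |
|---|---|
| $[0,1]$ | $\Psi_\theta(E),\ \Psi_\theta(T),\ \Psi_\theta(P)$ |
| $[1,2]$ | $T,\ \Psi_1(T),\ \Psi_1(P)$ |
| $[2,3]$ | $T,\ B_2$ |
| $[3,4]$ | $T$, and $B_r$ for all $\varrho\le r\le2$ |
| $[4,5]$ | $T$, and $B_r$ for all $30\le r\le100$ |

Let $\mathcal N$ be the set of triples $(\theta,\zeta,\nu)$ such that $\zeta$ is a boundary point of a domain assigned to $\theta$ and $\nu$ is the outward unit normal there. This set is compact, and $\varrho\le|\zeta|\le100$ on it.

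**Lemma 5.2.** *There is a map $H(\theta,\zeta)$, polynomial in $\zeta$ with coefficients that are trigonometric polynomials of period $5$, such that $G=-\zeta+|\zeta|^2H$ satisfies*
$$G(\theta,\zeta)\cdot\nu<0\quad\text{on }\mathcal N,\tag{5.1}$$
$$G(\theta,\zeta)\cdot\zeta\le-\tfrac12|\zeta|^2\quad\text{if }|\zeta|\le\varrho\text{ or }|\zeta|\ge100.\tag{5.2}$$

*Proof.* Call a vector *admissible* at $(\theta,\zeta)$ if it has negative inner product with every $\nu$ such that $(\theta,\zeta,\nu)\in\mathcal N$. By Lemma 5.1, distinct domains assigned to one phase have disjoint boundaries, with one exception. At phase $0$, the boundary of $P$ meets spheres of radius at least $30$. At those points the vector $(10,0)-\zeta$ is admissible. So admissible vectors exist everywhere.

They form a convex set, and by compactness of $\mathcal N$ an admissible vector stays admissible at nearby points. The vector $-\zeta$ is admissible near $B_\varrho$ and near $\{|\zeta|\ge100\}$. A partition of unity gives a continuous $G_0$ that satisfies (5.1) and equals $-\zeta$ near these two sets.

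The map $H_0=(G_0+\zeta)/|\zeta|^2$ is then continuous and vanishes on those sets. By the Stone–Weierstrass theorem, approximate it uniformly on $(\mathbb R/5\mathbb Z)\times B_{102}$ by a map $H_1$ of the required type. Make the error less than $1/204$, and small enough to preserve (5.1). Put
$$H=H_1-(|\zeta|/101)^{2m}\zeta.$$
The last term tends to zero uniformly on $B_{100}$ as $m\to\infty$, so (5.1) holds for large $m$.

Condition (5.2) reads $H\cdot\zeta\le\frac12$. Within $B_{102}$ it follows from the error bound. Outside $B_{102}$ it holds for large $m$, because the last term then dominates $H_1$. ∎

For $y\ne0$ we define a phase $\theta(y)$ and a scale $\mu(y)>0$ as follows.

- In case 1, $\theta=(5/\pi)\arg y$ and $\mu=|y|^{2d}$, where $d\ge1$ bounds the trigonometric degree of $H$.
- In case 2, $\theta=-\log|y|$ and $\mu=\exp(-1/y^2)$.

In both cases put
$$h(y,z)=(1+|z|^2)\,\frac{G(\theta,\mu z)}{\mu}=(1+|z|^2)\big(-z+\mu|z|^2H(\theta,\mu z)\big).\tag{5.3}$$
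In case 1 we have $\mu e^{2\pi ij\theta/5}=y^{d+j}\bar y^{\,d-j}$ for $|j|\le d$, so $h$ is polynomial. In case 2, $h$ extends smoothly to $y=0$ because $\mu$ vanishes there to infinite order. In both cases $h(0,z)=-(1+|z|^2)z$ and $h(y,0)=0$.

### 5.2 Stability of the example

Fix a non-zero solution $y(t)$, $t\ge0$, of the quotient. In both cases there is a constant $C$ such that
$$0<\dot\theta\le C,\qquad \theta\to\infty,\qquad \dot\mu\le0,\qquad \mu\to0,\qquad \mu\dot\mu\to0.$$
In case 2 this uses $yg(y)<0$ and $|g(y)|\le C|y|$ along the solution. Put $\sigma=1/(2C)$. The phase needs time at least $\sigma$ to advance by $\frac12$.

The rescaled state $\zeta=\mu z$ satisfies
$$\mu^2\dot\zeta=|\zeta|^2G+\mu^2G+\mu\dot\mu\,\zeta.\tag{5.4}$$
By (5.2) and $\dot\mu\le0$, the conditions $\zeta\in B_\varrho$ and $\zeta\in B_{100}$ are forward invariant. Also by (5.2),
$$\frac{d}{dt}|z|^2\le-(1+|z|^2)|z|^2\quad\text{if }|\zeta|\le\varrho\text{ or }|\zeta|\ge100.\tag{5.5}$$
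Hence solutions exist for all positive time. A solution that spends a time interval of length $\sigma$ in either region of (5.5) ends it with $|z|\le\sigma^{-1/2}$.

**Lemma 5.3.** *There is a time $t_*$, depending only on $y(\cdot)$, after which all solutions over $y(\cdot)$ have the following properties.*

1. *If $\zeta$ lies in a domain of the table, it stays in that (possibly moving) domain until the end of the row.*
2. *If $\zeta\in B_2$ at phase $3$, then $\zeta\in B_\varrho$ and $|z|\le\sigma^{-1/2}$ at phase $4$.*
3. *Whatever its value at phase $4$, $\zeta$ lies in $B_{30}$ at phase $5$.*

*Proof.* The last two terms of (5.4) tend to zero uniformly on $B_{100}$. By (5.1) and compactness, there is $c>0$ such that $\nu\cdot\dot\zeta\le-c/\mu^2$ on $\mathcal N$ at all late times. The boundaries of the domains move with bounded speed, and $\mu\to0$. This gives (1).

The same estimate shows that the spherical shells in the last two rows are crossed inwards in time $O(\mu^2)$, which is eventually less than $\sigma$. In (2), the solution is therefore in $B_\varrho$ by phase $3.5$, and (5.5) gives the bound at phase $4$.

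For (3), take $t_*$ so large that $\mu\sigma^{-1/2}<100$. By (5.5), every solution is in $B_{100}$ by phase $4.5$. It crosses the shell by phase $5$. ∎

Near the origin of $M$ we have $|\zeta|\le\varrho$, so neither $|y|$ nor $|z|$ increases. Thus the origin is stable.

Now take any solution with $y\ne0$. At the end of a late period it has $\zeta\in B_{30}\subset E$. In the next period it reaches $\Psi_1(E)\subset T$ at phase $1$ and stays in $T$ until phase $5$. In the period after that it is carried into $\Psi_1(T)\subset B_2$, and then into $B_\varrho$. From then on (5.5) gives $z\to0$. Solutions with $y=0$ also converge. So (5.3) defines a stable cascade.

### 5.3 The linking argument

Let $t_0<t_1<\cdots$ be the successive times after $t_*$ at which the phase is $0$. Put
$$\kappa=\max\{\sigma^{-1/2},\,10/\mu(t_0)\},\qquad K=\big(\{y(t):t\ge t_0\}\cup\{0\}\big)\times B_\kappa.$$
Let $\Omega\supset K$ be forward invariant, and suppose that every loop in a fibre of $\Omega$ is contractible in that fibre. We show that $\Omega$ is unbounded. Write $\Omega(t)=\mu(t)\,\Omega_{y(t)}$ for the rescaled fibre.

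**Claim.** *For every $j$, the set $\Omega(t_j)\cap B_{30}$ contains a path from $0$ to $L$.*

For $j=0$, take the segment from $0$ to $(10,0)$. Suppose that such a path is given at time $t_j$, and carry it by the flow through one period. It remains in $\Omega(t)$, and its initial point remains at $0$.

*Phases 0 to 1.* Initially the path lies in $E$ and ends in $L\cap B_{30}\subset P$. By Lemma 5.3(1), at phase $1$ it lies in $\Psi_1(E)$ and ends in $\Psi_1(P)$. Close it by the segment back to $0$. By Lemma 5.1, the resulting loop lies in $T$ and has winding number one.

*Phases 1 to 4.* The path stays in $T$. Its endpoint stays in $\Psi_1(P)\subset B_2$ until phase $2$, and in $B_2$ afterwards. Closing the path by a segment at each instant gives a homotopy of loops in $T$. So the winding number is still one at phase $4$.

*Phase 4.* By Lemma 5.3(2), the endpoint has $|z|\le\kappa$. Since $\Omega\supset K$, the closing segment now lies in $\Omega(t)$, and hence so does the whole loop. By assumption, the loop extends to a continuous map of a disc into $\Omega(t)$.

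*Phases 4 to 5.* Carry this disc by the flow. Its boundary stays in $T$, so it keeps winding number one. Hence the disc meets $L$ at time $t_{j+1}$. By Lemma 5.3(3), the entire disc then lies in $B_{30}$. It also contains $0$, so it contains a path from $0$ to $L$. This proves the claim.

Points of $L$ have $|\zeta|\ge10$. Thus $\Omega$ contains points with $|z|\ge10/\mu(t_j)$, and these bounds tend to infinity. This proves Theorem 4.1. ∎

### 5.4 From trapping tubes to a flat connection

We prove Theorem 4.2. The implication (c)⇒(d) is (F3), and (d)⇒(a) is immediate.

For (a)⇒(b), let $Y$ be a closed ball about $0$ and take $c>\max_Y\tilde V$. Over $Y$ we have $V>0$ on $\{V^*=c\}$. By Proposition 3.4, the set $\{V^*\le c\}\cap\phi^{-1}(Y)$ is a trapping tube. Such tubes exhaust $M$.

It remains to prove (b)⇒(c).

**Step 1: straightening the tubes.** We find fibred coordinates and compact smooth neighbourhoods $\Delta_1\subset\operatorname{int}\Delta_2\subset\cdots$ of $0$, exhausting $\mathbb R^k$, such that
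$$\{|y|\le j\}\times\Delta_j\ \text{ is a trapping tube for every }j\ge1.\tag{5.6}$$
Start with $z_0=z$ and $\Delta_0=\emptyset$. Suppose that (5.6) holds for indices below $j$ in coordinates $(y,z_{j-1})$, with $z_{j-1}=z$ on $y=0$. By (b), choose a trapping tube $D$ whose interior contains both
$$\{|y|\le j+1,\ z_{j-1}\in\Delta_{j-1}\}\quad\text{and}\quad\{|y|\le j,\ |z|\le j\}.$$
Let $\pi:N\to\{|y|<j+1\}$ be smooth and equal to the identity on $\{|y|\le j\}$. In the current coordinates, put
$$D_j=\{(y,z_{j-1}):(\pi(y),z_{j-1})\in D\}.$$

The hypersurface $\partial D_j$ is transverse to the fibres and disjoint from $N\times\Delta_{j-1}$. The coordinate $z_{j-1}$ is bounded on it. A partition of unity gives a connection that is tangent to $\partial D_j$ and has $\Gamma=0$ both on $N\times\Delta_{j-1}$ and for large $|z_{j-1}|$. Define $z_j$ by parallel transport to the fibre over $0$ along radial segments.

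Then $z_j=z_{j-1}$ on $N\times\Delta_{j-1}$ and on $y=0$. Moreover $D_j=\{z_j\in\Delta_j\}$, where $\Delta_j$ is the fibre of $D$ over $0$. Since $D_j$ agrees with $D$ over $\{|y|\le j\}$, (5.6) holds for $j$.

The interiors of the sets $D_j$ exhaust $M$, and $z_l=z_j$ on $D_j$ for $l\ge j$. Since $\Delta_j\supset B_j$, the limit of the $z_j$ defines a fibred diffeomorphism. We call the new fibre coordinate $z$ again.

**Step 2: a function on the fibre.** Multiply $h(0,\cdot)$ by a positive function to make it complete. Each non-zero orbit comes from infinity, tends to $0$, and crosses each $\partial\Delta_j$ exactly once and transversally. The flow therefore identifies $\mathbb R^k\setminus\{0\}$ with $\partial\Delta_1\times\mathbb R$, and the hypersurfaces $\partial\Delta_j$ with ordered disjoint graphs.

Start with a small multiple of a Lyapunov function near $0$, and interpolate monotonically along the orbits. This gives a Lyapunov function $V_0$ of the fibre system with $\Delta_j=\{V_0\le j\}$.

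**Step 3: correcting between the tubes.** Put $w=V_0(z)$, and let $\tilde V$ be a Lyapunov function of the quotient. For $j\ge1$, the set
$$\{|y|\le j,\ \ j\le w\le j+1,\ \ Xw\ge0\}$$
is compact. It misses $y=0$, and by (5.6) it misses $w=j$ and $w=j+1$. In particular, $X\tilde V$ is bounded above on it by a negative constant. So there is a smooth $a\ge0$, vanishing on $[0,1]$ and near the integers, such that
$$Xw+a(w)X\tilde V<0\quad\text{on }\{|y|\le j,\ j\le w\le j+1\}\text{ for all }j\ge1.\tag{5.7}$$

The vector field $a(V_0)\nabla V_0/|\nabla V_0|^2$ is complete, since it preserves each $\Delta_j$. Let $Z(y,z)$ be the image of $z$ under its flow for time $\tilde V(y)$. Then $(y,Z)$ is a fibred diffeomorphism, and
$$V_0(Z)=A(\tilde V(y),w),$$
where $A(\tau,w)$ is the flow of $a(w)\partial_w$. This flow preserves every interval $[j,j+1]$. It satisfies $\partial_\tau A=a(w)\partial_wA$ and $\partial_wA>0$. Therefore
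$$X\big(V_0(Z)\big)=\partial_wA\cdot\big(Xw+a(w)X\tilde V\big).$$

By (5.7), this is negative whenever $V_0(Z)\ge|y|+1$. It is also negative when $y=0$ and $Z\neq0$. Consequently
$$\sup\{|Z|:\ |y|\le r,\ X(V_0(Z))\ge0\}$$
is finite and non-decreasing in $r$, and by compactness it tends to $0$ with $r$. Choose $\gamma\in\mathcal K_\infty$ strictly above it for $r>0$. Then (F2) gives (c). ∎

### 5.5 Existence of trapping tubes

We prove Theorem 4.3 by verifying (b). Let $U$ be a Lyapunov function of $X$, let $V_0=U(0,\cdot)$, and let $\tilde V$ be a Lyapunov function of the quotient.

Suppose first that $X$ is complete. For a small ball $Y$ about $0$, the set $D=Y\times\{V_0\le1\}$ is a trapping tube. Each $\Phi_t$ is a diffeomorphism of $M$ that preserves $X$ and permutes the fibres. So $\Phi_t^{-1}(D)$ is a trapping tube, and for large $t$ it contains any given compact set. Such use of the backward flow also underlies the linearization results in [7, 11].

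Now let $k\le2$. A *disc* means a closed interval when $k=1$. The dimension enters through the following classical fact; see [2].

**Lemma 5.4.** *Let $k\le2$, and let $D'\subset\operatorname{int}D''$ be tubes whose fibres are discs. Let $a>0$ be smooth on the closed shell between them. On each fibre of the shell, solve*
$$\operatorname{div}_z(a\nabla_zw)=0,\qquad w=0\text{ on }\partial D',\qquad w=1\text{ on }\partial D''.$$
*Then $w$ is smooth in $(y,z)$, and $\nabla_zw\ne0$ on the closed shell.*

*Proof.* After locally trivializing the shell, this is a uniquely solvable elliptic Dirichlet problem with smooth parameters. So $w$ is smooth. If $k=1$, then $aw_z$ is a non-zero constant on each of the two intervals.

If $k=2$, Hopf's lemma shows that $\nabla_zw$ is a non-zero normal vector on both boundary curves. It has rotation number one on each, so the indices of the interior critical points sum to zero. By the Hartman–Wintner theorem [8], these points are isolated and have negative index. Hence there are none. ∎

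Let $Y$ be a sublevel set of $\tilde V$ at a positive level. Take $r$ so large that the forward orbit of $Y\times\{0\}$ lies in $Y\times B_r$. It suffices to construct a trapping tube containing $Y\times B_r$. Fix $\delta>0$ such that $3\delta|h|<1$ on $Y\times B_{r+1}$.

**Step 1: filling the holes of a sublevel set.** Take $c>\max_{Y\times B_{r+2}}U$. For $y\in Y$, let $C_y$ be the component of $\{U(y,\cdot)\le c\}$ that contains $B_{r+2}$. Let $F_y$ be the union of $C_y$ and the bounded components of its complement. These sets are connected, and they are the fibres of a bounded set $F\subset Y\times\mathbb R^k$.

The union of the sets $\{y\}\times C_y$ is closed, because a Hausdorff limit of continua is a continuum. A point outside $F_y$ can be joined to infinity by a path that avoids $C_y$. That path also avoids $C_{y'}$ for $y'$ near $y$, and it serves for nearby starting points. So $F$ is compact.

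We claim that
$$\Phi_t(F)\subset\operatorname{int}F\quad\text{for }t>0.\tag{5.8}$$
Let $\psi$ be the embedding induced by $\Phi_t$ from the fibre over $y$ to the fibre over its image $y'$. The continuum $\psi(C_y)$ meets $B_r$, and $U(y',\cdot)<c$ on it. Hence some connected open neighbourhood of $\psi(C_y)$ lies in $C_{y''}$ for all $y''\in Y$ near $y'$.

If $W$ is a bounded component of the complement of $C_y$, then $\psi(W)$ is a bounded open set whose boundary lies in $\psi(C_y)\subset C_{y''}$. Thus $\psi(W)\subset F_{y''}$. This proves (5.8).

**Step 2: a tube that is invariant in discrete time.** Choose $r'$ with $F\subset Y\times\operatorname{int}B_{r'}$, and put $S=\{r+1\le|z|\le r'\}$. Consider the compact sets
$$I=\Phi_\delta(F)\cap(Y\times S),\qquad O=\{p\in Y\times S:\Phi_\delta(p)\notin\operatorname{int}F\}.$$
By (5.8), $I\subset\operatorname{int}F$ and $O\cap F=\emptyset$.

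The non-empty fibres of $\Phi_\delta(F)$ are connected and meet $B_r$. So each point of $I$ can be joined to the inner boundary of $S$ by a path in its own fibre that stays in $\operatorname{int}F$. Each point of $O$ can be joined to the outer boundary by a path in its own fibre that avoids $F$.

A path chosen for one point serves, after a short extension, for nearby points. By compactness, we may choose the paths with bounded length and inside disjoint compact sets $I',O'\subset Y\times S$. We enlarge $I'$ and $O'$ to contain the inner and outer boundaries respectively.

Choose a smooth $f$ equal to $0$ near $I'$ and to $1$ near $O'$. Choose a smooth $b\ge0$ that equals $1$ near $I'\cup O'$ and is supported where $f$ is locally constant. Let $w$ be given by Lemma 5.4 on $Y\times S$, with $a=1+mb$. On each fibre, Dirichlet's principle gives
$$(1+m)\int_{\{b=1\}}|\nabla_zw|^2\le\int_Sa|\nabla_zf|^2=\int_S|\nabla_zf|^2.$$
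The right side is bounded independently of $y$ and $m$.

On a fixed neighbourhood of $I'\cup O'$, the function $w$ is harmonic in $z$, and it is constant on each boundary component. Gradient estimates for harmonic functions, with reflection at the boundary, give $|\nabla_zw|=O(m^{-1/2})$ uniformly on $I'\cup O'$. Integrating along the paths, we obtain $w<\frac12$ on $I$ and $w>\frac12$ on $O$ for large $m$.

Fix such an $m$, and extend $w$ by $0$ to $Y\times B_{r+1}$. By Lemma 5.4, $D=\{w\le\frac12\}$ is a tube whose fibres are discs. By construction $\Phi_\delta(D)\subset F$ and $\Phi_\delta(F)\subset\operatorname{int}D$. Therefore
$$\Phi_{2\delta}(D)\subset\operatorname{int}D.\tag{5.9}$$

**Step 3: passing to continuous time.** For $y\in Y\setminus\{0\}$, let $\tau(y)$ be the time that the quotient takes to travel from $\partial Y$ to $y$. Then $X\tau=1$. Put $\tau_j=2j\delta$. For small $\eta\in(0,\delta)$ and $j\geq0$, define
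$$D^j=\big\{\Phi_t(y,z):\ \tau(y)=\tau_j,\ \ 0\le t\le2\delta+\eta,\ \ w(y,z)\le\tfrac12+\eta t\big\}.$$
This is a tube over $\{\tau_j\le\tau\le\tau_{j+1}+\eta\}$ whose fibres are discs. It is trapping, because its defining function has derivative $-\eta$ along $X$. Its fibres contain $B_r$: by the choice of $\delta$, a solution ending in $B_r$ stays in $B_{r+1}$ when followed backwards over $Y$ for time at most $3\delta$.

All these tubes lie in the forward orbit of $Y\times B_{r'}$, which is bounded. So they lie in $Y\times\{V_0<c'\}$ for some $c'$ independent of $j$ and $\eta$. The domains $Y_J=\{\tau\ge\tau_J\}\cup\{0\}$ shrink to $0$. For large $J$, the product $Y_J\times\{V_0\le c'\}$ is therefore a trapping tube. Its fibres are discs, by (F1) and $k\le2$. Fix such a $J$, replace $D^J$ by this product, and discard the later tubes.

By (5.9), for small $\eta$ and every $j<J$ we have $D^j\subset\operatorname{int}D^{j+1}$ over the overlap $\{\tau_{j+1}\le\tau\le\tau_{j+1}+\eta\}$. Let $v$ be given by Lemma 5.4 on the shell between them, with $a=1$. Both tubes are trapping, so there is $\beta>0$ such that $Xv<0$ wherever $v\notin[\beta,1-\beta]$.

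Choose a smooth non-decreasing function $\omega(\tau)$ that equals $0$ near the start of the overlap and $1$ near its end. Require also that $\omega'>\max Xv$ wherever $\omega\in[\beta,1-\beta]$. Then
$$X\big(v-\omega(\tau)\big)<0\quad\text{on }\{v=\omega(\tau)\}.$$
So $D^j\cup\{v\le\omega(\tau)\}$ is a trapping tube over the overlap, and it joins $D^j$ smoothly to $D^{j+1}$.

Making these finitely many joins produces a trapping tube over $Y$ that contains $Y\times B_r$. This proves (b), and with it Theorem 4.3. ∎

## 6. Conclusion

For smooth globally stable closed loops that project to a quotient, the Lyapunov functions proposed in [5] always exist globally if and only if the fibre dimension is at most two. In higher dimension they exist for complete closed loops, but they can fail to exist for a polynomial system driven by a stable linear one. Allowing curvature never helps.

Our polynomial example comes from an approximation argument, and we have not estimated its degree. It would be useful to find an explicit example of low degree. We also do not know whether there is a polynomial example with a one-dimensional quotient.
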